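# A Short Convergence Proof for Edge-Based Adaptive Optimization in Linear Multiagent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the convergence theorem of Liu, Jiang, Zhang, and Mei for their damped edge-based adaptive algorithm. The setting is theirs: a connected undirected graph, linear agents, convex costs whose gradients match the dynamics, and a Riccati inequality. Their proof also uses a bound on the nonlinear terms along the solution. That bound does not follow from their printed assumptions, and an example shows that the theorem is false under those assumptions alone. We assume a weaker form of the bound. It holds for every bounded solution, so it is necessary for convergence. It holds for all solutions when the nonlinear terms are bounded or uniformly continuous. Under it, the agents reach consensus, the gains converge, the total cost tends to its infimum, and the states converge to a minimizer if one exists.

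## 1. Introduction

Consensus protocols allow a network to minimize a sum of convex functions when each agent knows only one summand [1]. Fixed coupling gains usually have to be tuned with global information about the graph, and adaptive gains remove this need. For instance, adaptive edge weights for linear agents are studied in [2]. In [3], adaptive signum coupling solves the optimization problem for integrators with bounded sets of local minimizers. In [4], edge-based and node-based algorithms are given for general linear agents, and in [5] the costs vary with time.

A damping term can keep adaptive gains small without destroying exact consensus [6]. Liu, Jiang, Zhang, and Mei [7] combined such a term with the edge-based design. Their main result, [7, Theorem 7], states that the resulting algorithm solves the optimization problem and that its gains converge. Their proof, the only one known to us, uses a five-term Lyapunov function, a Kronecker-product error system, the Laplacian spectral gap, Barbalat's lemma, and a separate case analysis of the gain equation.

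Two points in that proof need repair.

- Assumption 5 of [7] bounds $\psi_i(y)-\psi_j(y)$ at a common point, whereas inequality (15) there needs a bound on $\psi_i(y_i)-\psi_j(y_j)$ at different points. This gap cannot be closed: **the theorem is false as printed** (Section 5). We prove it under condition (8) below, which is weaker than the bound used in [7] and is satisfied by every convergent solution.
- The passage from (22) to (23) in [7] treats asymptotic consensus as exact consensus. Our proof accounts for the error.

The simplification comes from one identity: each damped gain is an increasing affine function of the integral of its input, plus a nonnegative remainder. A single integration then bounds the disagreement and all the gains, and the same identity gives the limits of the gains. The remaining limits follow from a scalar lemma and convexity, and none of the lemmas of [7] is used.

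The individual techniques are classical. Integrating along the gain and using stable zero dynamics come from high-gain adaptive control [8, 9]. Transferring gradient inequalities to the network average is standard in distributed optimization [1]. The final convergence argument is that of Opial and Bruck [10, 11], and the squared distance from the average to a convex set is used in [3]. Our contribution is their combination for the damped law, the corrected hypothesis, and the counterexample.

Section 2 contains notation and the scalar lemma, and Section 3 states the problem. Section 4 proves the theorem, Section 5 gives the counterexample, and Section 6 concludes.

## 2. Notations and Preliminaries

The Euclidean norm is $\|\cdot\|$. As usual, definite matrices are symmetric, and $\|x\|_Q^2=x^TQx$ for $Q>0$. We write $a_+=\max\{a,0\}$, and $\mathbb L_1$ for the integrable functions on $[0,\infty)$. The letter $c$ denotes positive constants that may depend on the data and on the solution, but not on time. Differential relations hold almost everywhere.

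The graph has nodes $1,\dots,m$, neighbor sets $N_i$, and edge set $\mathscr E$, in which each edge is counted once.

**Assumption 1.** The graph is undirected and connected.

**Lemma 2.** *Let $x\ge0$ be locally absolutely continuous on $[0,\infty)$, let $\omega\ge0$ be measurable, and suppose that $\dot x+\omega\le f$ with $f\in\mathbb L_1$. Then $x$ converges and $\omega\in\mathbb L_1$. If $\omega=\lambda x$ with $\lambda>0$, then $x\in\mathbb L_1$ and $x\to0$.*

*Proof.* The function $x(t)-\int_0^tf$ is nonincreasing and bounded below, so $x$ converges. Integration gives $\int_0^\infty\omega\le x(0)+\int_0^\infty|f|$. An integrable function can converge only to zero. □

## 3. Problem Formulation

The agents obey
$$\dot y_i=By_i+Cu_i,\qquad y_i\in\mathbb R^l,\quad u_i\in\mathbb R^q, \tag{1}$$
and are to solve
$$\min_{y\in\mathbb R^l}H(y),\qquad H=\sum_{i=1}^m h_i. \tag{2}$$
Put $F(t)=\sum_i h_i(y_i(t))$. The goal is that $y_i-y_j\to0$ and $F\to\inf H$. The next two hypotheses are Assumptions 5 and 6 of [7].

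**Assumption 3.** Each $h_i$ is convex and differentiable, and
$$\nabla h_i(y)=K\big(By+C\psi_i(y)\big), \tag{3}$$
where $K$ is negative definite, the $\psi_i$ are continuous, and $\|\psi_i(y)-\psi_j(y)\|_\infty\le\eta$ for all $i,j,y$.

**Assumption 4.** Each $h_i$ attains its minimum.

In particular, $H$ is bounded below. We do not assume that it attains its infimum.

## 4. Edge-Based Adaptive Designs

With $z_{ij}=P(y_i-y_j)$, the protocol of [7] is
$$u_i=\psi_i(y_i)-\sum_{j\in N_i}\big(\xi_{ij}z_{ij}+\varsigma_{ij}\operatorname{sign}z_{ij}\big). \tag{4}$$
As in [7, (10)], each edge has one pair of gains, shared by its endpoints. Both kinds of gain obey the same law, so we list them together. For $k=1,\dots,2|\mathscr E|$, let $(g_k,w_k)$ be either $(\xi_{ij},\|z_{ij}\|^2)$ or $(\varsigma_{ij},\|z_{ij}\|_1)$. Then
$$\dot g_k=w_k-\sigma_k(g_k-\tilde g_k),\qquad \dot{\tilde g}_k=\rho_k(g_k-\tilde g_k),\qquad g_k(0)\ge\tilde g_k(0), \tag{5}$$
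where $\sigma_k\ge0$ and $\rho_k>0$.

Solutions are taken in the sense of Filippov [12]. Since the right-hand side is measurable and locally bounded, solutions exist, and a maximal solution on $[0,T)$ is unbounded if $T<\infty$. Every solution satisfies
$$\dot y_i=By_i+C\psi_i(y_i)-C\sum_{j\in N_i}\big(\xi_{ij}z_{ij}+\varsigma_{ij}s_{ij}\big), \tag{6}$$
where $s_{ji}=-s_{ij}$, $\|s_{ij}\|_\infty\le1$, and $z_{ij}^Ts_{ij}=\|z_{ij}\|_1$.

**Theorem 5.** *Let Assumptions 1, 3, and 4 hold, and let $P=C^TQ$, where $Q>0$ and*
$$QB+B^TQ-QCC^TQ<0. \tag{7}$$
*Consider a maximal solution on $[0,T)$ along which, for some constant $\kappa$ and all $i,j$,*
$$\|\psi_i(y_i(t))-\psi_j(y_j(t))\|\le\kappa\big(1+\|y_i(t)-y_j(t)\|\big). \tag{8}$$
*Then $T=\infty$, and the following hold.*

*(i) $y_i-y_j\to0$ for all $i,j$.*

*(ii) $g_k$ and $\tilde g_k$ have the same finite limit. If $\tilde g_k(0)\ge0$, this limit is positive, except in the trivial case $g_k(0)=0$, $w_k\equiv0$.*

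*(iii) $F\to\inf H$. If $H$ has a minimizer, all the $y_i$ converge to one and the same minimizer.*

*Proof.* Put
$$\bar y=\frac1m\sum_iy_i,\qquad e_i=y_i-\bar y,\qquad V=\sum_i\|e_i\|_Q^2,\qquad Z=\sum_{\{i,j\}\in\mathscr E}\|z_{ij}\|.$$
The vector $Pe_i$ is the average over $j$ of $P(y_i-y_j)$, and each of these is a sum of $z$'s along a path. Hence $\|Pe_i\|\le Z$. By (7), there is $\alpha>0$ such that
$$2x^TQBx\le\|Px\|^2-2\alpha\|x\|_Q^2\qquad\text{for all }x. \tag{9}$$

*Step 1: The disagreement and the gains are bounded.* Put $d_k=g_k-\tilde g_k$, $W_k=\int_0^tw_k$, and $\theta_k=\rho_k/(\sigma_k+\rho_k)\in(0,1]$. By (5), the derivative of $\rho_kg_k+\sigma_k\tilde g_k$ is $\rho_kw_k$. Therefore
$$\dot d_k+(\sigma_k+\rho_k)d_k=w_k,\qquad g_k=\gamma_k+\theta_kW_k+(1-\theta_k)d_k, \tag{10}$$
where $\gamma_k=\theta_kg_k(0)+(1-\theta_k)\tilde g_k(0)$. The first equation gives $0\le d_k\le d_k(0)+W_k$.

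Since $\sum_ie_i=0$, we have $\dot V=2\sum_ie_i^TQ\dot y_i$, and any vector independent of $i$ may be subtracted from $\dot y_i$ in this sum. Pairing the two ends of each edge in (6) gives
$$\dot V=2\sum_i\Big[e_i^TQBe_i+(Pe_i)^T\big(\psi_i(y_i)-\psi_1(y_1)\big)\Big]-2\sum_kg_kw_k.$$
By (8) and (9), the first term is at most
$$-2\alpha V+mZ^2+cZ(1+\sqrt V)\le-\alpha V+c(Z+Z^2).$$
Since $Z+Z^2\le c\sum_kw_k$, there is a constant $a$ with
$$\dot V+\alpha V\le\sum_k(a-2g_k)w_k. \tag{11}$$
Insert $g_k\ge\gamma_k+\theta_kW_k$ and integrate, using $w_k=\dot W_k$:
$$0\le V(t)\le V(0)+\sum_k\big[(a-2\gamma_k)W_k-\theta_kW_k^2\big].$$
Each bracket is bounded above and tends to $-\infty$ as $W_k\to\infty$. Thus $V$ and all $W_k$ are bounded on $[0,T)$, and by (10) so are $g_k$ and $\tilde g_k$.

*Step 2: The average follows an inexact gradient flow.* Put $R=-K>0$. Summing (6) gives $mR\dot{\bar y}=-\sum_i\nabla h_i(y_i)$. By convexity, for every $v\in\mathbb R^l$,
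$$\begin{gathered}H(v)\ge F+\sum_i\nabla h_i(y_i)^T(v-\bar y-e_i),\\ \sum_i\nabla h_i(\bar y)^Te_i\le F-H(\bar y)\le\sum_i\nabla h_i(y_i)^Te_i.\end{gathered}$$
Both sums in the second line are at most $c\sqrt V$ in absolute value. Indeed, $\sum_ie_i=0$, the differences $\nabla h_i(\bar y)-\nabla h_1(\bar y)$ are bounded by Assumption 3, and the differences $\nabla h_i(y_i)-\nabla h_1(y_1)$ are bounded by (3), (8), and Step 1. Consequently,
$$|F-H(\bar y)|\le c\sqrt V,\qquad \frac m2\frac{d}{dt}\|\bar y-v\|_R^2+H(\bar y)-H(v)\le c\sqrt V, \tag{12}$$
with $c$ independent of $v$. As $H$ is bounded below, $\bar y$ cannot escape in finite time. Hence $T=\infty$.

*Step 3: The disagreement vanishes and is integrable.* By Step 1, $w_k\in\mathbb L_1$ and $g_k$ is bounded. Lemma 2, applied to (11) and (10), gives $V\to0$ and $d_k\to0$. Thus $g_k$ and $\tilde g_k$ both tend to $\gamma_k+\theta_kW_k(\infty)$, which proves (i) and (ii).

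Because $P=C^TQ$, the spaces $\ker P$ and $\operatorname{ran}C$ are $Q$-orthogonal complements. Split $e_i=n+r$ accordingly. Since $P$ is injective on $\operatorname{ran}C$, we have $\|r\|\le c\|Pe_i\|\le cZ$. By (6), $\dot n-Be_i\in\operatorname{ran}C$, so (9) gives
$$n^TQ\dot n=n^TQB(n+r)\le-\alpha\|n\|_Q^2+c\|n\|_QZ.$$
Hence $\frac d{dt}\|n\|_Q+\alpha\|n\|_Q\le cZ$. This also holds almost everywhere on the set where $n=0$, since the derivative vanishes there. Now $Z\le\sum_kw_k\in\mathbb L_1$, so $\|r\|$ is integrable, and by Lemma 2 so is $\|n\|$. Therefore $\sqrt V\in\mathbb L_1$.

*Step 4: Optimality.* Suppose that $H$ has a minimizer. Lemma 2 and (12) show that $\|\bar y-v\|_R$ converges for every minimizer $v$, and that $H(\bar y)-\min H\in\mathbb L_1$. Thus $\bar y$ is bounded and has a cluster point $y^*$ that minimizes $H$. Taking $v=y^*$ gives $\bar y\to y^*$. Hence $y_i\to y^*$ and $F\to\min H$.

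Finally, suppose that $H$ has no minimizer. Fix $b>\inf H$, and let $\delta=\frac m2\min_{H(v)\le b}\|\bar y-v\|_R^2$. This function is locally absolutely continuous. Wherever it is differentiable, its derivative is obtained by freezing the minimizing $v$, because the frozen function touches $\delta$ from above. So (12) gives
$$\dot\delta+(H(\bar y)-b)_+\le c\sqrt V.$$
By Lemma 2 and (12), $x=(F-b)_+$ is integrable. Moreover, $\dot y_i-K^{-1}\nabla h_i(y_i)$ is bounded and $K^{-1}<0$, so $\dot F\le c$. Therefore $x(t)\le\tau^{-1}\int_{t-\tau}^tx+c\tau$ for $0<\tau\le t$. Letting $t\to\infty$ and then $\tau\to0$ gives $x\to0$. Since $b$ is arbitrary and $F\ge\inf H-c\sqrt V$, we obtain $F\to\inf H$. □

**Corollary 6.** *Let Assumptions 1, 3, and 4 hold, with $P$ and $Q$ as in Theorem 5.*

*(a) If $\psi_1$ is bounded or uniformly continuous, every maximal solution is global and satisfies (i)–(iii).*

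*(b) For any maximal solution, the following are equivalent when $H$ has a minimizer: condition (8) holds; the states are bounded; the solution is global and all states converge to a common minimizer.*

*Proof.* In case (a), $\|\psi_1(x)-\psi_1(y)\|\le c(1+\|x-y\|)$ for all $x,y$. For uniformly continuous $\psi_1$, this follows by subdividing the segment from $x$ to $y$. Assumption 3 then gives (8). For (b), convergent states are bounded, bounded states satisfy (8) by continuity, and (8) implies convergence by Theorem 5. □

**Remark 7.** The bound asserted before (15) in [7] says that the vectors $\psi_i(y_i(t))$ stay within a fixed distance of their average. It implies (8), so Theorem 5 covers every solution to which that argument applies. The case $\sigma_k=0$ gives the undamped gain law.

**Remark 8.** Steps 1 and 3 do not use the symmetry of $K$. If one assumes only $x^TKx<0$ for $x\ne0$, a solution with bounded states is therefore still global and satisfies (i) and (ii). It also satisfies $F\to\inf H$. Indeed, uniform continuity on bounded sets gives $F-H(\bar y)\to0$ and $m\dot{\bar y}=K^{-1}\nabla H(\bar y)+o(1)$. For fixed $v$, the function $\varphi=H(\bar y)-H(v)$ is at most $c\|\nabla H(\bar y)\|$. Hence $\dot\varphi\le-c\varphi_+^2+o(1)$, and $\limsup\varphi\le0$.

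## 5. A Counterexample

We show that (8) cannot be omitted. Take two agents joined by an edge, with $l=q=2$, $B=0$, $K=-I$, and
$$C=\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad Q=\begin{pmatrix}1&-2\\-2&5\end{pmatrix},\qquad P=C^TQ=\begin{pmatrix}-1&3\\-2&5\end{pmatrix}.$$
Let $h_1(\mu,\nu)=h_2(\mu,\nu)=1024\nu^4$ and $\psi_1=\psi_2=(0,-4096\nu^3)^T$. Assumptions 1, 3, and 4 hold, and (7) holds because $P$ is invertible. Choose any $\sigma_k,\rho_k>0$, start all $g_k$ and $\tilde g_k$ at $1$, and let $y_1(0)=-y_2(0)=(1,1/8)^T$.

Consider the solution of the form $y_1=-y_2=(\mu,\nu)^T$. While $\mu\ge1$ and $0\le\nu\le\mu/4$, both entries of $z_{12}$ are negative, and (6) reads
$$\dot\mu=2\xi(\mu-3\nu)+\varsigma,\qquad \dot\nu=-4096\nu^3+2\xi(3\mu-8\nu)+2\varsigma.$$
By (10), $\xi,\varsigma\ge1$, so $\dot\mu\ge\mu/2$. Also,
$$\dot\xi\le\|z_{12}\|^2\le20\mu^2\le40\mu\dot\mu,\qquad \dot\varsigma\le\|z_{12}\|_1\le6\mu\le12\dot\mu.$$
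Integration gives $\xi\le20\mu^2$ and $\varsigma\le12\mu$. At $\nu=0$ we have $\dot\nu>0$, and at $\nu=\mu/4$ we have
$$\dot\nu\le-64\mu^3+40\mu^3+24\mu\le0<\dot\mu/4.$$
The solution therefore never leaves this region, and $\|y_1-y_2\|\ge2\mu\ge2e^{t/2}$ for as long as it exists. Consensus fails, although all the printed hypotheses of [7, Theorem 7] hold.

## 6. Conclusion

The edge-based theorem of [7] has been proved by integrating the gain law once and applying convexity to the network average. The proof uses the original assumptions and condition (8), a weaker form of a bound that the original proof takes for granted. The condition cannot be dropped, and when a minimizer exists it characterizes the solutions that converge to one. The node-based protocol of [7] is not treated here.
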